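# State and Input Constrained Model Reference Adaptive Control of Noise-Free Linear Plants: A Sharp Two-Thirds Tracking Law below a Critical Amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reference model may demand all of the available actuation, or more. This paper compares the resulting tracking error with $\epsilon_*$, the least asymptotic error attainable under the constraints when the plant and the whole future reference are known. The plant is linear, unknown and stabilizable, with a full column rank input matrix and a noise-free measured state. It starts in the interior of the set of states from which the constraints can be met. One adaptive controller, which uses no parameter bounds and no preview, satisfies the state and input constraints for every bounded continuous reference. If the reference amplitude is below both the state bound and a critical value $\alpha_*$, the asymptotic error is at most $C\epsilon_*^{2/3}$, and at most $C\epsilon_*$ for a polytopic input set. In this range the error therefore tends to zero whenever any admissible input achieves this, with no input margin. Two converse results hold for all deterministic causal controllers, even those that know the plant. The exponent $2/3$ is optimal for a Euclidean bound on two or more inputs. The threshold $\alpha_*$ is exact whenever it lies below the state bound.

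## I. Introduction

Actuator limits and safety envelopes restrict the motions that a plant can perform. When the plant is uncertain, the designer cannot tell in advance whether a reference is easy to follow, barely feasible or slightly out of reach. A constrained adaptive controller should be safe in all three cases, and its error should be small whenever a small error is possible.

Model reference adaptive control (MRAC) under input saturation was treated in [1] by means of an auxiliary error signal, and barrier Lyapunov functions (BLFs) [2] are a standard tool for state constraints. Ghosh and Bhasin [3] combine the two. Their main theorem asserts constraint satisfaction, boundedness and asymptotic tracking when some input can meet the constraints. Section II-B shows that this hypothesis does not suffice for tracking. Their later work [4] treats disturbances under a sufficient feasibility condition. For single-input plants with known bounds on the ideal gains, Chattopadhyay, Sukumar and Natarajan [5] give a verifiable sufficient condition for convergence to a modified reference.

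More is available for known plants. Blanchini and Miani [6] turn a domain of attraction into a tracking domain for asymptotically constant references. Di Cairano and Borrelli [7] guarantee a prescribed error bound for a given reference generator. Yoon, Hussain and Annaswamy [8] characterize the feasibility of a control barrier function governor. To our knowledge, none of these works bounds the error for an arbitrary time-varying reference in terms of the best error attainable for that reference.

This paper proves such a bound for unknown stabilizable plants with noise-free state measurements and strictly feasible initial states.

- Theorem 1 gives the safety and boundedness conclusions of [3] without a known input matrix or matching conditions. Below a critical reference amplitude, it bounds the asymptotic error by $C\epsilon_*^{2/3}$. References that are exactly feasible are tracked at every amplitude, even if they touch both constraints.
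- Theorem 2 shows that $2/3$ is the best exponent for every plant in this class with a Euclidean bound on at least two inputs.
- Theorem 3 shows that, from the critical amplitude on, every deterministic causal controller fails on some trackable reference, provided that this amplitude is below the state bound.

Several ingredients have precedents. Exact identification from a finite data record is used in [9], [10]. Writing the state as a convex combination of a target and a point of an invariant set follows [6]. The exponent has its origin in Rote's pursuit game [11], in which an imprecisely located target gains a distance of order $t^{1/3}$ on an equally fast pursuer. The hidden sideways move in Theorem 2 is the evasion idea of that game, which also appears in [12] and in Problem 3 of the 2017 International Mathematical Olympiad. The outer parallel body in Lemma 4 is a device from convex approximation [13].

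Section II formulates the problem. Section III constructs the controller and proves the main theorem. Section IV contains the converse results and an example, and Section V concludes.

## II. Problem Formulation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The pseudoinverse of $G$ is $G^+$, and $(a)_+=\max\{a,0\}$. The gauge of a compact convex neighborhood $Q$ of the origin is the Lipschitz function $w\mapsto\min\{a\ge0:w\in aQ\}$. "Eventually" means for all sufficiently large $t$.

### A. Problem Statement

The plant is
$$\dot x=Ax+Bu,\qquad x(0)=x_0, \tag{1}$$
with $x\in\mathbb R^n$ measured exactly and $u\in\mathbb R^m$. Both $A$ and $B$ are unknown. The reference $x_r$ is a bounded continuous signal whose future is unavailable, and $e=x-x_r$. In MRAC, the reference is generated by
$$\dot x_r=A_rx_r+B_rr, \tag{2}$$
where $A_r$ is Hurwitz and the command $r$ is bounded and piecewise continuous.

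**State Constraint:** $x(t)\in\Omega_x=\{x:\|x\|\le\beta\}$, where $\beta>0$.

**Input Constraint:** $u(t)\in\Omega_u$, a compact convex set with the origin in its interior. Put $u_{\max}=\max_{u\in\Omega_u}\|u\|$. In [3], $\Omega_u$ is the ball of radius $u_{\max}$.

**Assumption 1.** $(A,B)$ is stabilizable and $B$ has full column rank.

For $\alpha>0$, let $\mathcal K_\alpha$ be the set of initial states from which some measurable $\Omega_u$-valued input keeps $\|x\|\le\alpha$ forever. This set is convex, and a stabilizing linear feedback shows that it is a neighborhood of the origin. By weak-$*$ compactness of the set of inputs, it is compact and $\mathcal K_\alpha=\bigcap_{\alpha'>\alpha}\mathcal K_{\alpha'}$. Write $\mathcal K=\mathcal K_\beta$, and let $\gamma$ be its gauge.

**Assumption 2.** $x_0\in\operatorname{int}\mathcal K$, that is, $\gamma(x_0)<1$.

A pair $(x^*,u^*)$ is *admissible* if it solves $\dot x^*=Ax^*+Bu^*$ and satisfies both constraints on some half-line $[t_0,\infty)$, from any initial state. Define
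$$\epsilon_*=\inf_{(x^*,u^*)\ \text{admissible}}\ \limsup_{t\to\infty}\|x^*(t)-x_r(t)\|. \tag{3}$$
Every controller that respects the constraints has $\limsup\|e\|\ge\epsilon_*$.

**Control Objective:** Satisfy both constraints for every reference, and bound $\limsup\|e\|$ by a power of $\epsilon_*$, without prior knowledge of $A$, $B$ or $\epsilon_*$.

### B. Limits of Constrained Tracking

The feasibility assumption of [3] is $x_0\in\mathcal K$. To see that it does not imply tracking, take
$$A=A_r=-1,\quad B=B_r=1,\quad r\equiv2,\quad x_0=x_r(0)=2,\quad \beta=3,\quad \Omega_u=[-1,1].$$
All the assumptions of [3] hold, with $u=0$ as a feasible input. Yet $x_r\equiv2$, while $\limsup x\le1$ for every input. The proof in [3] uses the identity $K_d+K_1=B$ between two of its gains, which its update laws do not preserve.

The boundary of $\mathcal K$ must also be excluded. For $A=B=1$, $x_0=1$ and the same constraints, the only admissible trajectory from $x_0$ is $x\equiv1$. Even $x_r\equiv0$ cannot then be tracked.

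A third limit comes from causality. Let $\mathcal N$ be the set of states that can be steered asymptotically to the origin with $u\in\Omega_u$, ignoring the state constraint. It contains a neighborhood of the origin, and is therefore open by continuous dependence on the initial state. The *critical amplitude* is
$$\alpha_*=\sup\{\alpha>0:\mathcal K_\alpha\subset\mathcal N\}\in(0,\infty]. \tag{4}$$
If $(A,B)$ is stabilizable and no eigenvalue of $A$ has positive real part, then $\mathcal N=\mathbb R^n$ [14], so $\alpha_*=\infty$.

**Lemma 1.** (a) If $\alpha<\min\{\alpha_*,\beta\}$, then $\max_{\mathcal K_\alpha}\gamma<1$. (b) If $\alpha_*<\infty$, then $\mathcal K_{\alpha_*}\not\subset\mathcal N$.

*Proof.* (a) Let $k\in\mathcal K_\alpha\subset\mathcal N$. For some $\eta>0$, the point $(1+\eta)k$ lies in $\mathcal N$, and hence in some $\mathcal K_{\alpha'}$. A convex combination of the two trajectories gives
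$$(1+\omega\eta)k\in\mathcal K_{(1-\omega)\alpha+\omega\alpha'}\subset\mathcal K$$
for small $\omega>0$. Thus $\gamma(k)<1$, and compactness gives the claim.

(b) The sets $\mathcal K_\alpha\setminus\mathcal N$, $\alpha>\alpha_*$, are nonempty, compact and nested. Their intersection is $\mathcal K_{\alpha_*}\setminus\mathcal N$. ∎

The following comparison lemma is used repeatedly.

**Lemma 2.** Let $V\ge0$ be locally Lipschitz, let $\varphi>0$ be $C^1$ with $\dot\varphi/\varphi\to0$, and let $c>0$. Suppose that, for almost all large $t$, $V\ge\varphi$ implies $\dot V\le-cV$. Then $V\le\varphi$ eventually.

*Proof.* For large $t$, the ratio $V/\varphi$ decays at exponential rate at least $c/2$ wherever it is at least $1$. It therefore enters $[0,1]$ and cannot leave. ∎

## III. Proposed Methodology

The controller has three parts. A short initial experiment identifies the plant. A saturated auxiliary model converts the reference into an approximate plant trajectory whose input lies in $\Omega_u$. A BLF-based law then divides the actuation between following this trajectory and staying safe.

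Fix a $C^1$ function $\delta:[0,\infty)\to(0,\tfrac12]$ with
$$\delta\to0,\qquad \dot\delta/\delta^2\to0. \tag{5}$$
Examples are $\tfrac12(1+t)^{-1/2}$ and $1/\log(t+8)$. Below, $C$ denotes a constant that may change from line to line. It may depend on the plant, the constraint sets, $x_0$ and the design choices, but never on the reference.

### A. Identification within the Safe Set

Choose $\eta_0>0$ with $[0,\eta_0]^m\subset\Omega_u$. Until a time $\tau\le1$ specified below, apply
$$u_i(t)=\eta_0\,t^{i(n+1)},\qquad i=1,\dots,m, \tag{6}$$
and compute
$$\Phi(t)=\int_0^t\begin{bmatrix}x\\u\end{bmatrix},\qquad G(t)=\int_0^t\Phi\Phi^T,\qquad H(t)=\int_0^t(x-x_0)\Phi^T.$$
Let $S$ be the smallest $A$-invariant subspace containing $x_0$ and the range of $B$. Let $\Pi$ be the orthogonal projector onto $S$. Every trajectory from $x_0$ stays in $S$.

**Lemma 3.** At every $t>0$ during the experiment, $GG^+=\operatorname{diag}(\Pi,I_m)$ and $HG^+=[A\Pi\ \ B]$.

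*Proof.* Since $H=[A\ \ B]G$, it suffices to show that the range of $G$ is $S\times\mathbb R^m$. It is contained in that space. If $(p,q)\in\ker G(t)$, then $p^Tx+q^Tu=0$ on $[0,t]$. With $D=d/dt$, equation (1) gives $\det(DI-A)x=\operatorname{adj}(DI-A)Bu$. Hence $\pi(D)u=0$, where
$$\pi(\zeta)=p^T\operatorname{adj}(\zeta I-A)B+\det(\zeta I-A)\,q^T$$
has degree at most $n$. The functions $D^ju_i$, $0\le j\le n$, $1\le i\le m$, are nonzero monomials of distinct degrees, so $\pi=0$.

The coefficient of $\zeta^n$ gives $q=0$. It follows that $p^TA^jB=0$ for all $j$. The identity $p^Tx=0$ then gives $p^TA^jx_0=0$ for all $j$. Thus $p\perp S$. ∎

At each $t>0$, the controller therefore knows the plant on $S$. This determines $\mathcal C=\mathcal K\cap S$ and the restriction of $\gamma$ to $S$. The experiment ends, and $\Phi,G,H$ are frozen, at
$$\tau=\min\Big\{1,\ \inf\big\{t>0:\gamma(x(t))\ge\tfrac12(1+\gamma(x_0))\big\}\Big\}. \tag{7}$$
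This rule is causal. By Assumption 2, $\tau>0$ and $\gamma(x)<1$ on $[0,\tau]$.

Stabilizability implies that the map induced by $A$ on $\mathbb R^n/S$ is Hurwitz. Thus $(I-\Pi)x^*$ decays exponentially for every admissible pair. Since (5) gives $1/\delta=o(t)$, we obtain
$$\|\Pi x_r-x^*\|\le\|x_r-x^*\|+o(\delta^3). \tag{8}$$

### B. Input Constraint Satisfaction Using a Saturated Auxiliary Model

The saturation map is chosen so that a small error in its argument costs only a second-order loss of control authority.

**Lemma 4.** There are a compact convex neighborhood $Q$ of $0\in\mathbb R^m$ with gauge $g$, a Lipschitz map $\sigma:Q\to\Omega_u$, and $c_0>0$ with the following property. For each $\zeta\in\partial Q$, some vector $q$ satisfies $q^T\zeta=1$, $q^Tw\le g(w)$ for all $w$, and
$$q^T\big(u-\sigma(\hat\zeta)\big)\le\tfrac14\|\hat\zeta-\zeta\|^2 \tag{9}$$
for all $u\in\Omega_u$ and all $\hat\zeta\in Q$ with $\|\hat\zeta-\zeta\|\le c_0$. If $\Omega_u$ is a polytope, these objects can be chosen so that (9) holds with right side $0$.

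*Proof.* *Case 1: general $\Omega_u$.* Let $Q=\{\zeta:\operatorname{dist}(\zeta,\Omega_u)\le1\}$ and $c_0=1$. Let $\sigma=\operatorname{sat}$, the Euclidean projection onto $\Omega_u$. Put
$$k=\zeta-\sigma(\zeta),\qquad \hat k=\hat\zeta-\sigma(\hat\zeta),\qquad d=\sigma(\zeta)-\sigma(\hat\zeta).$$
The unit vector $k$ is an outer normal to $\Omega_u$ at $\sigma(\zeta)$ and to $Q$ at $\zeta$, and $k^T\zeta\ge1$. Also $\hat k^Td\le0$. Therefore
$$k^T(u-\sigma(\hat\zeta))\le k^Td\le(k-\hat k)^Td\le\tfrac14\|k-\hat k+d\|^2=\tfrac14\|\zeta-\hat\zeta\|^2.$$
Take $q=k/(k^T\zeta)$.

*Case 2: $\Omega_u$ is a polytope.* Let $Q=\Omega_u=\{u:q_i^Tu\le1\ \forall i\}$, with facets $\Gamma_i=\{u\in Q:q_i^Tu=1\}$. For each family of facets with empty intersection, the largest distance to its members has a positive minimum on $Q$. Choose $2c_0$ smaller than all these minima.

Cover $Q$ by finitely many open balls of radius $c_0$ with centers $\zeta_j\in Q$. By the choice of $c_0$, some $u^j\in Q$ belongs to every facet within distance $2c_0$ of $\zeta_j$. Put $\sigma=\sum_j\psi_ju^j$, where $\{\psi_j\}$ is a Lipschitz partition of unity subordinate to the cover.

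If $\zeta\in\Gamma_i$, $\|\hat\zeta-\zeta\|\le c_0$ and $\psi_j(\hat\zeta)>0$, then $u^j\in\Gamma_i$. Hence $\sigma(\hat\zeta)\in\Gamma_i$, and $q=q_i$ has the required properties. ∎

If $\Omega_u$ is a polytope, use Case 2 and set $b=1$. This includes every single-input plant. Otherwise use Case 1 and set $b=2/3$. For $t\ge\tau$, the auxiliary model is
$$\begin{aligned}
\dot z&=A\Pi x_r+Bv+(\Pi x_r-z),\qquad z(\tau)=\Pi x_r(\tau),\\
v&=\sigma\!\left(\frac{\hat w}{\max\{g(\hat w),\delta^4\}}\right),\qquad \hat w=B^+(\Pi x_r-z).
\end{aligned} \tag{10}$$
The right side is locally Lipschitz in $z$ and equals $-z$ plus a bounded term. Thus $z$ exists for all time, is bounded and $C^1$, and lies in $S$.

**Lemma 5.** Let $\varepsilon(t)=\eta$ or $\varepsilon(t)=\eta\,\delta(t)^3$, where $\eta\in(0,1]$. If an admissible pair satisfies $\|\Pi x_r-x^*\|\le\varepsilon$ eventually, then $\|z-x^*\|\le C\varepsilon^b$ eventually. The constant $C$ does not depend on $\eta$ or on the pair.

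*Proof.* In both cases $\dot\varepsilon/\varepsilon\to0$, and eventually $\delta^4\le\varepsilon\le1$. Put $\nu=\Pi x_r-x^*$ and $W=x^*-z$. Then
$$\dot W=-W+B(u^*-v)-(A+I)\nu.$$
Write $W=Bw+W_\perp$ with $w=B^+W$. For almost all large $t$, $\frac{d}{dt}\|W_\perp\|\le-\|W_\perp\|+C\varepsilon$. Lemma 2 gives $\|W_\perp\|\le C\varepsilon$ eventually. The other component satisfies
$$\dot w=-w+u^*-v-B^+(A+I)\nu,\qquad \hat w=w+B^+\nu.$$

Consider a large time at which $g(w)\ge C_1\varepsilon$, with $C_1$ sufficiently large. Then $g(\hat w)\ge g(w)/2\ge\delta^4$. The points $\zeta=w/g(w)$ and $\hat\zeta=\hat w/g(\hat w)$ satisfy
$$v=\sigma(\hat\zeta),\qquad \|\hat\zeta-\zeta\|\le C\varepsilon/g(w)\le c_0.$$
Take $q$ from Lemma 4. The function $g(w(\cdot))-q^Tw(\cdot)$ is nonnegative and vanishes at the time considered, so its derivative there is zero if it exists. At almost all such times, therefore,
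$$\frac{d}{dt}g(w)=q^T\dot w\le-g(w)+C\varepsilon+C\frac{\varepsilon^2}{g(w)^2}. \tag{11}$$
The last term is absent for a polytope. In either case, the right side is at most $-g(w)/2$ when $g(w)\ge C_2\varepsilon^b$, with $C_2\ge C_1$ sufficiently large. Lemma 2 completes the proof. ∎

### C. State Constraint Satisfaction Using a BLF

All state vectors in this subsection lie in $S$. The plant restricted to $S$ is stabilizable. Choose a gain $F$, a number $a>0$ and an inner product $\langle\zeta,\zeta'\rangle=\zeta^TP\zeta'$ on $S$, with norm $|\cdot|$, such that
$$\langle\zeta,(A+BF)\zeta\rangle\le-a|\zeta|^2.$$
Scale $P$ so that $E=\{\zeta:|\zeta|\le1\}$ satisfies $2E\subset\Omega_x$ and $F(2E)\subset\Omega_u$. Then $2E\subset\mathcal C$.

Let $h(q)=\max_{k\in\mathcal C}\langle q,k\rangle$ and $R=\max_{k\in\mathcal C}|k|$, so that $2\le h(q)\le R$ when $|q|=1$. Define
$$\ell(\xi)=\min\left\{1,\ \min_{|q|=1}\frac{h(q)-\langle q,\xi\rangle}{h(q)-1}\right\}. \tag{12}$$
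This function is Lipschitz, and it is positive exactly on $\mathcal C^\circ=\{\xi\in S:\gamma(\xi)<1\}$.

For $l\in[0,1]$, let $J(\xi,l)$ be $\xi$ minus its projection onto $(1-l)\mathcal C$ in the norm $|\cdot|$. On $\mathcal C^\circ$, put
$$p(\xi)=\frac{J(\xi,\ell(\xi))}{\ell(\xi)},\qquad \kappa(\xi)=\operatorname{sat}\!\left(-\frac{u_{\max}^2}{a\,\ell(\xi)}B^TPp(\xi)\right). \tag{13}$$

**Lemma 6.** The map $\kappa:\mathcal C^\circ\to\Omega_u$ is locally Lipschitz. If $0<\ell(\xi)<1$, then $p(\xi)$ attains the inner minimum in (12), and
$$\langle p(\xi),A\xi+B\kappa(\xi)\rangle\le-\tfrac a2\,\ell(\xi). \tag{14}$$

*Proof.* The map $J(\cdot,l)$ is nonexpansive. Let $l<1$, and let $(1-l)k$ be the projection of $\xi$. Then $J(\xi,l)$ is normal to $\mathcal C$ at $k$, so $J(\xi+(l-l')k,l')=J(\xi,l)$ for $l'\in[0,1]$. Hence $|J(\xi,l')-J(\xi,l)|\le R|l-l'|$, which proves the first claim.

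Now let $\ell=\ell(\xi)\in(0,1)$, and let $q$ be a minimizer in (12). For all unit $q'$ we have $\langle q',\xi\rangle\le(1-\ell)h(q')+\ell$, with equality at $q$. Hence $\xi\in(1-\ell)\mathcal C+\ell E$, and the equality forces
$$\xi=(1-\ell)k+\ell q,\qquad k\in\mathcal C,\quad\langle q,k\rangle=h(q).$$
Thus $(1-\ell)k$ is the projection of $\xi$, and $q=p(\xi)$.

An admissible trajectory $x^*$ starting from $k$ stays in $\mathcal C$, so $\langle q,x^*(t)-k\rangle\le0$. Divide by $t$, and let $t\downarrow0$ along a sequence on which the input averages converge. This gives $u_k\in\Omega_u$ with $\langle q,Ak+Bu_k\rangle\le0$. The input $u'=(1-\ell)u_k+\ell Fq\in\Omega_u$ then satisfies $\langle q,A\xi+Bu'\rangle\le-a\ell$.

Finally, $\kappa(\xi)$ minimizes $\langle q,Bu\rangle+a\ell\|u\|^2/(2u_{\max}^2)$ over $\Omega_u$. Comparison with $u'$ gives (14). ∎

The auxiliary state is scaled into $\mathcal C^\circ$ by
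$$\lambda=\frac{1-\delta}{\max\{1+\delta,\gamma(z)\}},\qquad y=\lambda z,\qquad \mu=1-\gamma(y)\in[\delta,1]. \tag{15}$$
For $t\ge\tau$, the control law and the update law for the scalar gain $s$ are
$$u=(1-s)\lambda v+s\,\kappa(\xi),\qquad \xi=y+\frac{x-y}{s}, \tag{16}$$
$$\dot s=s\left[(1-s)\Big(\frac{\mu}{\ell(\xi)}-2\Big)_+-c\,\ell(\xi)\right],\qquad s(\tau)=1,\qquad c=\frac{a}{8R^2}. \tag{17}$$
The analysis uses the BLF $V$ and the residual $\rho$ defined by
$$V=\frac{s}{\ell(\xi)},\qquad \rho=\dot y-Ay-\lambda Bv=\dot\lambda z+\lambda(A+I)(\Pi x_r-z). \tag{18}$$
The signal $y$ is locally Lipschitz. Hence $\rho$ is defined almost everywhere and is essentially bounded on bounded intervals.

**Lemma 7.** The closed loop has a unique solution on $[\tau,\infty)$, with $0<s\le1$ and $\xi\in\mathcal C^\circ$. With $M=\max\{2,64R/a\}$, at almost every time,
$$V\ge M|\rho|/\mu^2\quad\Longrightarrow\quad\dot V\le-cV. \tag{19}$$

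*Proof.* On the open region $s>0$, $\xi\in\mathcal C^\circ$, the vector field is continuous in $t$ and locally Lipschitz in $(x,s)$. Since $\xi(\tau)=x(\tau)\in\mathcal C^\circ$, there is a unique maximal solution. At $s=1$ we have $\dot s<0$, so $s\le1$.

Differentiating $x=(1-s)y+s\xi$ gives
$$\dot\xi=A\xi+B\kappa(\xi)-\frac{1-s}{s}\rho+\frac{\dot s}{s}(y-\xi). \tag{20}$$
Consider a time at which $y$ and $\ell=\ell(\xi)$ are differentiable.

*Case 1: $\ell=1$.* Here $\ell$ is at its maximum, so $\dot\ell=0$. Since $\mu\le1$, (17) gives $\dot V=-cV$.

*Case 2: $\ell<1$.* Write $p=p(\xi)$ and $h=h(p)$. With $q=p$ held fixed, the quotient in (12) bounds $\ell(\xi(\cdot))$ from above and equals it at the present time. Hence $\dot\ell=-\langle p,\dot\xi\rangle/(h-1)$.

Put $\Delta=(h-\langle p,y\rangle)/(h-1)$. Since $y\in(1-\mu)\mathcal C$, we have $\mu\le\Delta\le2R$. Also $\langle p,y-\xi\rangle/(h-1)=\ell-\Delta$. Thus (20) yields
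$$\frac{\dot V}{V}=\frac{\dot s}{s}\Big(2-\frac\Delta\ell\Big)+\frac{\langle p,A\xi+B\kappa(\xi)\rangle}{\ell(h-1)}-\frac{(1-s)\langle p,\rho\rangle}{s\ell(h-1)}.$$
Let $\psi=\mu/\ell$. By (17), the first term is at most
$$-(1-s)(\psi-2)_+^2+c\Delta\le-(1-s)(\psi-2)_+^2+\frac a{4R}.$$
By (14), the second term is at most $-a/(2R)$. If $V\ge M|\rho|/\mu^2$, the third term is at most
$$\frac{(1-s)|\rho|}{V\ell^2}\le\frac{(1-s)\psi^2}{M}\le(1-s)(\psi-2)_+^2+\frac a{8R},$$
where we used $\psi^2\le2(\psi-2)_+^2+8$. The sum is at most $-a/(8R)\le-c$. This proves (19).

On a bounded interval, $|\rho|/\mu^2$ is essentially bounded, so (19) bounds $V$. Also $\dot s\ge-cs$. Hence $s$ and $\ell=s/V$ stay away from zero on bounded intervals, and the solution is global. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $x_r$ be bounded and continuous. Put $b=1$ if $\Omega_u$ is a polytope and $b=2/3$ otherwise. The controller (6), (7), (10), (15)–(17) has the following properties.

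(i) $x(t)\in\operatorname{int}\mathcal K\subset\Omega_x$ for all $t\ge0$.

(ii) $u(t)\in\Omega_u$ for all $t\ge0$.

(iii) The closed-loop states $x,z,s,\Phi,G,H$ and the signals $u,v,y,\xi$ are bounded.

(iv) If $\theta=\limsup_{t\to\infty}\gamma(x_r)<1$, then
$$\limsup_{t\to\infty}\|e(t)\|\le\frac{C\,\epsilon_*^{\,b}}{(1-\theta)^2}. \tag{21}$$
Moreover, for each $\alpha_1<\min\{\alpha_*,\beta\}$ there is a constant $C_{\alpha_1}$ such that every reference with $\limsup\|x_r\|\le\alpha_1$ satisfies
$$\epsilon_*\le\limsup_{t\to\infty}\|e(t)\|\le C_{\alpha_1}\,\epsilon_*^{\,b}. \tag{22}$$
In both cases, $e\to0$ if and only if $\epsilon_*=0$.

(v) With no restriction on the amplitude, $e\to0$ whenever some admissible pair satisfies $\|x^*-x_r\|=o(\delta^3)$.

*Proof.* (i) The interval $[0,\tau]$ is covered by (7). Afterwards, $x=(1-s)y+s\xi$ is a convex combination of points of $\mathcal C^\circ$.

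(ii) The input (6) lies in $\Omega_u$. The input (16) is a convex combination of $v$, $0$ and $\kappa(\xi)$, which all lie in $\Omega_u$.

(iii) We have $x,y,\xi\in\mathcal C$, $u,v\in\Omega_u$ and $0<s\le1$. The state $z$ is bounded by (10), and $\Phi,G,H$ are frozen at time $\tau$.

(iv) Since $x-y=s(\xi-y)$ and $s\le V$,
$$\|e\|\le2\beta V+(1-\lambda)\|z\|+\|z-x_r\|. \tag{23}$$
Fix $\epsilon>\epsilon_*$. We prove (21) with $\epsilon$ in place of $\epsilon_*$. The bound $\limsup\|e\|\le2\beta$ holds because $\theta<1$. We may therefore assume that $\epsilon^b\le c_1(1-\theta)$, where $c_1\le1$ is a small constant independent of the reference.

By (3) and (8), some admissible pair eventually satisfies $\|x_r-x^*\|\le\epsilon$ and $\|\Pi x_r-x^*\|\le\epsilon$. By Lemma 5, the signals $z,x^*,x_r,\Pi x_r$ are eventually within $C\epsilon^b$ of one another. For small $c_1$, this gives $\gamma(z)\le(1+\theta)/2$ eventually. Consequently, for large $t$,
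$$\lambda=\frac{1-\delta}{1+\delta},\qquad|\dot\lambda|\le2|\dot\delta|,\qquad\mu\ge\frac{1-\theta}2,\qquad|\rho|\le C\epsilon^b.$$
Lemmas 7 and 2 give $V\le C\epsilon^b/(1-\theta)^2$ eventually. Substituting in (23) and letting $\epsilon\downarrow\epsilon_*$ proves (21).

For (22), fix $\alpha$ with $\alpha_1<\alpha<\min\{\alpha_*,\beta\}$. By Lemma 1, $\theta_0=\max_{\mathcal K_\alpha}\gamma<1$. If $\epsilon_*<\alpha-\alpha_1$, every sufficiently near-optimal trajectory in (3) eventually stays in the ball of radius $\alpha$, and hence in $\mathcal K_\alpha$. Therefore $\theta\le\theta_0+C\epsilon_*$. For $\epsilon_*$ below a threshold independent of the reference, this is at most $(1+\theta_0)/2$, and (21) applies. Above that threshold, use $\limsup\|e\|\le2\beta$. The lower bound holds because the closed-loop pair is admissible.

(v) Fix $\eta\in(0,1]$. By (8), Lemma 5 applies with $\varepsilon=\eta\delta^3$. The signals $z,x^*,x_r,\Pi x_r$ are then eventually within $C\eta^{2/3}\delta^2$ of one another. Since $\gamma(x^*)\le1$, eventually $\gamma(z)\le1+\delta$, so $\lambda=(1-\delta)/(1+\delta)$. Using $\mu\ge\delta$, we obtain, for large $t$,
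$$|\rho|/\mu^2\le C\eta^{2/3}+C|\dot\delta|/\delta^2.$$
By (5) and Lemmas 7 and 2, $\limsup V\le C\eta^{2/3}$. As $\eta$ is arbitrary, $V\to0$, and (23) gives $e\to0$. ∎

**Remark 1.** Under the matching conditions $A+BK_x=A_r$ and $BK_r=B_r$ of [3], the reference is a plant trajectory with input $u_r=K_xx_r+K_rr$. If eventually $x_r\in\Omega_x$ and $u_r\in\Omega_u$, part (v) gives $e\to0$. Neither inclusion needs a margin.

**Remark 2.** Applying part (v) with an admissible trajectory as the reference shows that each such trajectory can be approached from $x_0$. Under Assumption 2, the value of (3) is therefore unchanged if $x^*$ is required to start from $x_0$ at time $0$.

## IV. Sharpness Results

The lower bounds hold already for references generated by a matched model.

**Assumption 3.** The reference is given by (2) with $x_r(0)=0$, $A+BK_x=A_r$ and $BK_r=B_r$, where $K_r$ is invertible.

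Every plant satisfying Assumption 1 has such a model. Fix the plant and $x_0$. A *causal controller* is a deterministic map from commands to measurable $\Omega_u$-valued inputs, such that commands agreeing on $[0,t)$ produce inputs agreeing almost everywhere on $[0,t)$. It may know the plant, and it need not respect the state constraint.

**Theorem 2.** Let Assumptions 1 and 3 hold, let $m\ge2$, and let $\Omega_u$ be the ball of radius $u_{\max}$. For each $\alpha_1\in(0,\beta)$ there are $c_2,\epsilon_0>0$ with the following property. For every causal controller and every $\epsilon\in(0,\epsilon_0]$, some command gives
$$\sup_t\|x_r(t)\|\le\alpha_1,\qquad\epsilon_*\le\epsilon,\qquad\limsup_{t\to\infty}\|e(t)\|\ge c_2\,\epsilon^{2/3}.$$

*Proof.* We construct two plant trajectories $(x_r,u_r)$ and $(x^*,u^*)$ from the origin. The first is generated by the command $r=K_r^{-1}(u_r-K_xx_r)$, and the second will be admissible. Fix $T\in(0,1]$ and an integer $N\ge1$. Put $L=u_{\max}T/N$ and $\eta=L/\sqrt N$.

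Active phases of length $T$ alternate with rest phases. In a rest phase, $u_r=K_xx_r$ and $u^*=K_xx^*$, so both trajectories decay. It lasts until $\|x^*\|\le T$ and $\|x_r-x^*\|\le\eta$.

For an active phase starting at $t_0$, put $t_j=t_0+jT/N$ and write
$$\omega_j=\int_{t_0}^{t_j}(u^*-u)=d_jk_j,\qquad d_j\ge0,\quad\|k_j\|=1.$$
On $[t_j,t_{j+1})$, $0\le j<N$, set
$$u_r=\frac NT\Big(\sqrt{L^2-\eta^2}\,k_j+\eta\,q_{j-1}\Big),\qquad u^*=\frac NT\Big(\sqrt{L^2-\eta^2}\,k_j+\eta\,q_j\Big),$$
where $q_{-1}=0$ and $q_j$ is chosen as follows. The command before $t_{j+1}$ does not involve $q_j$, so by causality neither does $I_j=\int_{t_j}^{t_{j+1}}u$. Since $m\ge2$, we can choose a unit vector $q_j\perp k_j$ with $q_j^TI_j\le0$. Then $\|u^*\|=u_{\max}$.

From $\|I_j\|\le L$ and $\sqrt{L^2-\eta^2}\ge L-\eta^2/L$, we get
$$k_j^T\omega_{j+1}\ge d_j-\eta^2/L,\qquad q_j^T\omega_{j+1}\ge\eta.$$
Hence
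$$d_{j+1}^2\ge(d_j-\eta^2/L)_+^2+\eta^2\ge d_j^2+\eta^2(1-2d_j/L).$$
If all of $d_0,\dots,d_N$ were at most $L/4$, this would give $d_N^2\ge N\eta^2/2=L^2/2$, a contradiction. Thus some $d_j$ exceeds $L/4$. Since
$$B\omega_j=(x^*-x)\Big|_{t_0}^{t_j}-A\int_{t_0}^{t_j}(x^*-x),$$
every active phase contains a time at which
$$\|x^*-x\|\ge\frac{L}{4\|B^+\|(2+\|A\|)}. \tag{24}$$

The function $\int_{t_0}^t(u_r-u^*)$ is piecewise linear and equals $-\eta q_{j-1}$ at $t_j$. Its norm is therefore at most $\eta$ throughout the phase. Gronwall's inequality in the active phases, and stability of $A_r$ in the rest phases, give
$$\|x^*\|\le CT,\qquad\|x_r-x^*\|\le C\eta\qquad\text{for all }t,$$
with $C$ independent of $T$, $N$ and the controller.

Fix $T$ so small that $CT\le\alpha_1/2$ and $\|K_x\|CT\le u_{\max}$. Then $(x^*,u^*)$ is admissible, and $r$ is bounded and piecewise continuous. By (24), there are constants $c',C'>0$ such that
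$$\epsilon_*\le\sup_t\|x_r-x^*\|\le C'N^{-3/2},\qquad\limsup\|e\|\ge c'N^{-1}-C'N^{-3/2}.$$
For small $\epsilon$, the choice $N=\lceil(C'/\epsilon)^{2/3}\rceil$ proves all three assertions. ∎

**Theorem 3.** Let Assumptions 1 and 3 hold, and let $\alpha_*<\beta$. For every causal controller there is a command with $\limsup\|x_r\|\le\alpha_*$ such that $x^*-x_r\to0$ for some admissible pair, but $e\not\to0$.

*Proof.* By Lemma 1(b), there is an admissible pair $(\bar x,\bar u)$ on $[0,\infty)$ with $\|\bar x\|\le\alpha_*$ and $\bar x(0)\notin\mathcal N$. No $\Omega_u$-valued input leads from outside $\mathcal N$ into $\mathcal N$. Hence $\bar x(t)\notin\mathcal N$ for all $t$. Choose $r_0>0$ so that $\|\zeta\|\le r_0$ implies $\zeta\in\mathcal N\cap\Omega_x$ and $K_x\zeta\in\Omega_u$.

Put $\bar r=K_r^{-1}(\bar u-K_x\bar x)$. Choose a bounded continuous function $\tilde r$ with $\tilde r-\bar r\in L^1[0,\infty)$. The command is $r=\chi\tilde r$, where $\chi$ is defined in consecutive rounds $k=k_0,k_0+1,\dots$, with $k_0$ large. In round $k$:

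1. $\chi$ rises linearly from $0$ to $1$ in time $k$.
2. It stays at $1$ until the first time at which $\|x-\bar x\|\le\eta_k:=\frac{r_0}2\exp(-\|A\|k)$.
3. It falls linearly to $0$ in time $k$.

By causality, this defines a single command. The difference $x_r-\chi\bar x$ solves a linear equation with matrix $A_r$ and forcing $\chi B_r(\tilde r-\bar r)-\dot\chi\bar x$. The first forcing term is integrable and the second tends to zero. Hence $x_r-\chi\bar x\to0$, and $\limsup\|x_r\|\le\alpha_*$.

*Case 1: some round $k$ never ends.* Then $x_r-\bar x\to0$, so $x^*=\bar x$ tracks the reference. On the other hand, $\liminf\|e\|\ge\eta_k>0$.

*Case 2: every round ends.* Let $t'$ be the time at which $\chi$ starts to fall in round $k$. The trajectory that starts from $\bar x(t')$ and is driven by the controller's input stays outside $\mathcal N$, so its norm exceeds $r_0$. At time $t'+k$ it differs from $x$ by at most $r_0/2$. Thus $\|x\|\ge r_0/2$ at the end of every round. At these times $x_r\to0$, so $e\not\to0$.

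It remains to track this reference admissibly. Let $\vartheta$ equal a constant $\vartheta_k\in[0,1]$ during round $k$, and set
$$x^*=\vartheta\chi\bar x+\zeta,\qquad u^*=\vartheta\chi\bar u+K_x\zeta,\qquad\dot\zeta=A_r\zeta-\vartheta\dot\chi\bar x,\quad\zeta(0)=0.$$
This is a plant trajectory, because $\chi=0$ wherever $\vartheta$ jumps. For any choice of the $\vartheta_k$,
$$\|\zeta(t)\|\le\beta\int_0^t\|\exp(A_r(t-t''))\|\,|\dot\chi(t'')|\,dt''.$$
Let $b_k$ be the maximum of the right side over round $k$. Then $b_k\to0$, and $b_k\le C/k_0\le r_0$ for large $k_0$. Choose $\vartheta_k=1-b_k/r_0$. Then $\|\zeta\|\le(1-\vartheta)r_0$, so the pair is admissible by convexity. Since $\vartheta\to1$ and $\zeta\to0$, we have $x^*-x_r\to0$. ∎

Theorems 1 and 3 combine into an exact criterion.

**Corollary 1.** Let Assumptions 1–3 hold, and let $0<\alpha_1<\beta$. Some causal controller achieves $e\to0$ for every command with $\limsup\|x_r\|\le\alpha_1$ and $\epsilon_*=0$ if and only if $\alpha_1<\alpha_*$. In that case, the adaptive controller of Theorem 1 does so while satisfying both constraints.

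Theorem 3 also shows that the rate condition in Theorem 1(v) cannot in general be weakened to $x^*-x_r\to0$.

**Example.** Let $\dot x=x+u$ in $\mathbb R^2$, with $\|u\|\le1$ and $\beta=2$. Then $\mathcal N$ is the open unit disc, $\mathcal K$ is the closed unit disc, and $\alpha_*=1$. Take $A_r=-I$ and $B_r=I$.

The command $r=(\cos t,\sin t)$ has a steady-state response of norm $1/\sqrt2$, which requires $\|u\|=1$ at all times. Theorem 1(iv) gives $e\to0$, although no actuation is left in reserve.

Now add $(3\sin t^2,0)$ to the command. The ideal input $u_r$ violates the bound at arbitrarily large times. However, $x_r$ changes only by a vanishing term, so $\epsilon_*=0$ and again $e\to0$.

For each $\alpha_1\in(0,1)$, the best worst-case asymptotic error over references of amplitude at most $\alpha_1$ with $\epsilon_*\le\epsilon$ is of exact order $\epsilon^{2/3}$ as $\epsilon\to0$. At amplitude $1$, every causal controller fails on some trackable reference.

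## V. Conclusion

A saturated auxiliary model and a scalar BLF-based update law keep an unknown stabilizable linear plant within its state and input limits, from every strictly feasible initial state. For amplitudes below $\min\{\alpha_*,\beta\}$, every trackable reference is tracked, and the error for the others is $O(\epsilon_*^{2/3})$. Knowing the plant would improve neither the threshold nor, for a Euclidean bound on two or more inputs, the exponent.

The guarantees on the error are asymptotic. The design relies on exact state measurements and on the set $\mathcal K$, which can be expensive to compute, and the gain in the auxiliary model grows with time. Measurement noise and nonlinear plants are left for future work.
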